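\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\hQ}{\widehat Q}
\newcommand{\htau}{\widehat\tau}
\newcommand{\tW}{\widetilde W}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Two exact thresholds for positive recurrence of linearizable switching diffusions with past-dependent switching}
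\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A switching diffusion with countably many regimes and past-dependent rates is linearizable if, near infinity, it is approximated by a linear equation modulated by a positive recurrent Markov chain. This paper determines what that linear equation implies about positive recurrence. Besides standard regularity, we assume linear growth uniformly in the regime, one elliptic regime, irreducibility, and uniformly integrable return times of the switching. Let $\lambda^+$ be the top Lyapunov exponent of the linear equation, and let $\lambda^-$ be the smallest top exponent of its restrictions to nonzero invariant subspaces. Among the systems with a given linearization, additional Brownian components being allowed, \emph{all} are positive recurrent if and only if $\lambda^+<0$, and \emph{at least one} is positive recurrent if and only if $\lambda^-\le0$. The first statement removes the eigenvalue inequality and the strong ergodicity required in a theorem of Nguyen and Yin. It comes with polynomial or exponential convergence rates when the return times have the corresponding moments. The second is proved by constructing a feedback of size $o(|x|)$ in the drift and the noise, which weakly stabilizes even a saddle.
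\end{abstract}

\section{Introduction}\label{sec:int}
Models of queues, populations, and controlled plants often couple a diffusion $X(t)$ with a discrete regime $\alpha(t)$ that selects its coefficients. The regime may be a queue length or a population count, and it may react to $X$ with a delay. One is then led to countably many regimes and to switching rates that depend on a piece of the past trajectory. Positive recurrence, also called weak stability, is the property that gives such a model a steady state.

Nguyen and Yin constructed these processes in \cite{NY16} and gave Lyapunov criteria for their recurrence in \cite{NY18a}. In \cite{NY} they turned to systems that behave at infinity like a linear equation with matrices $b(i),\sigma_k(i)$, modulated by a Markov chain with invariant law $\nu$. Extending a finite-state result of Zhu and Yin \cite{ZY}, they obtained positive recurrence and convergence in total variation when
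\begin{equation}\label{e:NY}
\sum_i\nu_i\Big(\max_{|v|=1}v^\top b(i)v+\frac12\max_{|v|=1}\sum_k|\sigma_k(i)v|^2-\sum_k\min_{|v|=1}\big(v^\top\sigma_k(i)v\big)^2\Big)<0 .
\end{equation}
They require the linearization to be uniform in the regime. They also impose a strong ergodicity condition, under which the mean time to reach a fixed finite set of regimes is bounded over all initial regimes. This excludes, for instance, an $M/M/1$ queue.

Related criteria based on Lyapunov functions or on contraction are given in \cite{Shao,LS,Cheng,LiS}. For past-dependent switching, Xi, Zhai, and Zhu \cite{XZZ} use coupling to obtain convergence that is uniform in the initial point, a property that systems of linear growth cannot have. Stability of an equilibrium with countably many regimes is studied in \cite{NY18b,NNTY}. Lyapunov exponents give sharp criteria in several neighboring problems: linear equations \cite{Kh}, affine recursions \cite{BP}, threshold autoregressions \cite{CP}, and finitely many switched vector fields near a common zero \cite{BS}. The last paper works with a largest and a smallest growth rate. The two exponents used here are the extreme ones in the filtration of Furstenberg and Kifer \cite{FK} and Hennion \cite{He}.

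This paper has two aims. The first is to bring the theorem of \cite{NY} to its natural form. Theorem \ref{thm:pos} replaces \eqref{e:NY} by negativity of the top exponent $\lambda^+$, asks for linearization only regime by regime, and replaces strong ergodicity by uniform integrability of return times. It also gives rates, which are exponential in the setting of \cite{NY}. Bounded mean return times would not suffice.

The second aim is to decide whether any other linearization can belong to a positive recurrent system. By analogy with the affine case one might expect $\lambda^+>0$ to rule this out. We prove that it does when the nonlinear remainder is $O(|x|^{1-\delta})$ uniformly in the regime. For the $o(|x|)$ remainders of \cite{NY} it does not, and the true boundary is given by a second exponent $\lambda^-$. Under the assumptions of Section \ref{sec:rec}, and allowing additional Brownian components, Theorem \ref{thm:class} gives the following classification.
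\begin{center}
\begin{tabular}{c|l}
linearization & systems having this linearization\\ \hline
$\lambda^+<0$ & all are positive recurrent\\
$\lambda^-\le0\le\lambda^+$ & some are positive recurrent and some are not\\
$\lambda^->0$ & none is positive recurrent
\end{tabular}
\end{center}
To our knowledge the middle line is new even for a single regime.

Section \ref{sec:form} describes the model and the exponents. Section \ref{sec:rec} contains the recurrence theorems, and Section \ref{sec:stab} constructs the stabilizing feedback. Examples and closing comments follow in Sections \ref{sec:ex} and \ref{sec:rem}. The lemmas are proved in the appendix.

\section{Formulation and Examples}\label{sec:form}
Fix $r>0$ and let $\C=C([-r,0],\R^n)$ carry the supremum norm. Write $X_t=X(t+\cdot)\in\C$ for the segment of $X$ at time $t$. The set of regimes $\Sp=\{1,2,\dots\}$ is finite or countable. With $W$ a $d$-dimensional Brownian motion, consider
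\begin{equation}\label{e:sde}
dX(t)=b(X(t),\alpha(t))\,dt+\sigma(X(t),\alpha(t))\,dW(t),
\end{equation}
where $\alpha$ jumps from $i$ to $j\ne i$ at rate $q_{ij}(X_t)$. To be specific, let $\mathfrak p_{ij}$ be Poisson random measures on $\R_+^2$ with Lebesgue intensity, independent of each other and of $W$. A jump from $i$ to $j$ occurs at time $t$ if $\alpha(t-)=i$ and $\mathfrak p_{ij}$ has an atom $(t,y)$ with $y\le q_{ij}(X_t)$. Put $q_i=-q_{ii}=\sum_{j\neq i}q_{ij}$. Under Assumption \ref{a:reg} below, the solution is built from one jump to the next, and $Z(t)=(X_t,\alpha(t))$ is a Markov process on $\C\times\Sp$; compare \cite{NY16}. Its transition function is denoted by $P(t,z,\cdot)$, $z=(\phi,i)$.

A \emph{linear system} consists of $n\times n$ matrices $b(i),\sigma_1(i),\dots,\sigma_d(i)$, bounded in $i$, and the generator $\hQ=(\widehat q_{ij})$ of an irreducible, nonexplosive, positive recurrent chain $\ha$ with invariant law $\nu$. We construct $\ha$ from the same measures $\mathfrak p_{ij}$. The fundamental matrix solves
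\begin{equation}\label{e:lin}
d\Phi(t)=b(\ha(t))\Phi(t)\,dt+\sum_{k=1}^d\sigma_k(\ha(t))\Phi(t)\,dW_k(t),\qquad\Phi(0)=I .
\end{equation}
A subspace $L\subset\R^n$ is \emph{invariant} if all the matrices $b(i),\sigma_k(i)$ map it into itself. For invariant $L\ne\{0\}$, Kingman's subadditive ergodic theorem gives a finite constant
\begin{equation}\label{e:king}
\lambda(L)=\lim_{t\to\infty}\frac1t\ln\|\Phi(t)|_L\|=\inf_{t>0}\frac1t\E_\nu\ln\|\Phi(t)|_L\| .
\end{equation}
The convergence holds almost surely and in $L^1$ under $\PP_\nu$, hence under each $\PP_i\le\PP_\nu/\nu_i$. Set $\lambda(\{0\})=-\infty$. Since $\lambda(L+L')=\lambda(L)\vee\lambda(L')$, for each $\beta$ there is a largest invariant subspace with exponent at most $\beta$. These subspaces are nested, so $\lambda(\cdot)$ takes finitely many values. Define
\[
\lambda^+=\lambda(\R^n),\qquad\lambda^-=\min\{\lambda(L):L\ne\{0\}\text{ invariant}\}.
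\]

\begin{exm}
If $\{0\}$ and $\R^n$ are the only invariant subspaces, then $\lambda^-=\lambda^+$.
\end{exm}

\begin{exm}\label{ex:diag}
If all the matrices are diagonal, the $l$th diagonal entry of $\Phi$ grows at the rate
$\gamma_l=\sum_i\nu_i\big(b(i)_{ll}-\frac12\sum_k\sigma_k(i)_{ll}^2\big)$.
Hence $\lambda^+=\max_l\gamma_l$ and $\lambda^-=\min_l\gamma_l$.
\end{exm}

\section{Recurrence}\label{sec:rec}
\begin{defn}
The process $Z$ is \emph{positive recurrent} if it has an invariant probability measure and, from every initial point, the entrance time of every nonempty open subset of $\C\times\Sp$ has finite mean.
\end{defn}

\begin{asp}\label{a:reg}
The functions $b(\cdot,i)$ and $\sigma(\cdot,i)$ are locally Lipschitz. There are $K,R_0\ge1$ such that $|b(x,i)|+|\sigma(x,i)|\le K|x|$ for $|x|\ge R_0$ and all $i$. The rates $q_{ij}$, $i\neq j$, are continuous, and $\bar q_i:=\sup_\phi q_i(\phi)<\infty$ for each $i$. The process $\alpha$ does not explode, which is automatic if $\sup_i\bar q_i<\infty$.
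\end{asp}

\begin{asp}\label{a:irr}
Call $i$ elliptic if $\sigma\sigma^\top(x,i)$ is positive definite for all $x$. There is an elliptic regime $i^*$. Any point of $\C\times\Sp$ can be joined to any other by finitely many moves of two types: from $(\phi,i)$ to $(\phi,j)$ when $q_{ij}(\phi)>0$, and from $(\phi,i)$ to any $(\phi',i)$ when $i$ is elliptic.
\end{asp}

\begin{asp}\label{a:lin}
There is a linear system, called the \emph{linearization}, such that for each fixed $i$,
\[
\mathcal R(x,i):=|b(x,i)-b(i)x|+\big|\sigma(x,i)-(\sigma_1(i)x,\dots,\sigma_d(i)x)\big|=o(|x|)\quad\text{as }|x|\to\infty,
\]
\[
\chi_i(R):=\sup_{\phi\in\D_R}\sum_{j\ne i}|q_{ij}(\phi)-\widehat q_{ij}|\to0\quad\text{as }R\to\infty,
\]
where $\D_R=\{\phi\in\C:\min_s|\phi(s)|\ge R\}$.
\end{asp}

\begin{asp}\label{a:ret}
There is a finite set $F\subset\Sp$ such that $\zeta=\min\{k\in\{1,2,\dots\}:\alpha(k)\in F\}$ satisfies $\E_z\zeta<\infty$ for every $z$, and
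\[
\lim_{N\to\infty}\ \sup_{z\in\C\times F}\E_z\big[\zeta\1_{\{\zeta>N\}}\big]=0 .
\]
\end{asp}

\begin{rem}\label{rem:comp}
We compare these conditions with those of \cite{NY}, where the rates are uniformly bounded throughout.
\begin{itemize}
\item Each of the two irreducibility alternatives of \cite{NY} implies Assumption \ref{a:irr}. The limits in Assumption \ref{a:lin} are there uniform in $i$, which also yields our growth bound.
\item In \cite{NY} there is a bounded sequence $\eta\ge0$ with $\sum_{j>k_0}q_{ij}(\phi)\eta_j\le-1$ for $i>k_0$ and all $\phi$. By Dynkin's formula, the mean time to reach $F=\{1,\dots,k_0\}$ is at most $\sup\eta$. For an integer $N>2\sup\eta$ this gives $\PP_z\{\alpha(N)\in F\}\ge\frac12\exp(-N\max_{F}\bar q_i)$ for all $z$. Hence $\sup_{z\in\C\times\Sp}\E_ze^{a\zeta}<\infty$ for some $a>0$. The inequality for $\eta$ passes to $\hQ$, which is therefore positive recurrent.
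\item If the rates do not depend on $\phi$, Assumption \ref{a:ret} says only that $\alpha$ is positive recurrent. This is necessary for positive recurrence of $Z$.
\item For $|v|=1$ and $\Theta(t)=\Phi(t)v/|\Phi(t)v|$, It\^o's formula gives Khasminskii's representation \cite{Kh}
\begin{equation}\label{e:kh}
\begin{gathered}
\ln|\Phi(t)v|=\int_0^th(\Theta(s),\ha(s))\,ds+M(t),\\
h(v,i)=v^\top b(i)v+\sum_k\Big(\tfrac12|\sigma_k(i)v|^2-(v^\top\sigma_k(i)v)^2\Big),
\end{gathered}
\end{equation}
where $M$ is a martingale with $\langle M\rangle_t\le Ct$. Thus $\lambda^+\le\sum_i\nu_i\max_{|v|=1}h(v,i)$, and \eqref{e:NY} implies $\lambda^+<0$.
\end{itemize}
\end{rem}

Assumptions \ref{a:reg}--\ref{a:ret} are in force for the rest of this section. Let $\zeta=\tau_1<\tau_2<\cdots$ be the positive integer times at which $\alpha\in F$, and define $\htau_m$ from $\ha$ in the same way. Fix a smooth radial function $V\ge0$, nondecreasing in $|x|$, with $V(x)=0$ for $|x|\le R_0$ and $V(x)=\ln|x|$ for $|x|\ge2R_0$.

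We call a real It\^o process \emph{tame} if its drift and diffusion coefficients are bounded by a constant that does not depend on the initial point. The processes $V(X(t))$ and $\ln|\Phi(t)v|$ are tame. Lemma \ref{lm:tame} collects the estimates we need for such processes.

The negative results use one of the following conditions.
\begin{itemize}
\item[(T1)] $\lambda^->0$.
\item[(T2)] $\lambda^+>0$, and there are $C>0$ and $\delta\in(0,1)$ such that $\mathcal R(x,i)\le C|x|^{1-\delta}$ for $|x|\ge R_0$ and all $i$.
\end{itemize}

\begin{lm}\label{lm:small}
The following statements need only Assumptions \ref{a:reg} and \ref{a:irr}.
\begin{itemize}
\item[(a)] For every $z$ and every nonempty open $O$, there is $t\geq0$ such that $P(t,\cdot,O)$ has a positive lower bound near $z$. In particular, every invariant probability measure has full support.
\item[(b)] There is a probability measure $\mathfrak m$ such that, for every $H$, every finite $F$, and all sufficiently large $t$, we have $P(t,z,\cdot)\ge c\,\mathfrak m$ on
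$\K_H:=\{\phi:V(\phi(0))\le H\}\times F$, with $c=c(t,H,F)>0$.
\end{itemize}
\end{lm}

\begin{lm}\label{lm:lin}
Every linear system has the following properties.
\begin{itemize}
\item[(a)] As $m\to\infty$, uniformly in $|v|=1$ and $i\in F$,
\[
\lambda^--o(1)\le\frac{\nu(F)}m\,\E_i\ln|\Phi(\htau_m)v|\le\lambda^++o(1).
\]
\item[(b)] There is an invariant subspace $L\ne\R^n$ with the following property. If $\Pi$ is the orthogonal projection onto $L^\perp$, then the linear system on $L^\perp$ with matrices $\Pi b(i),\Pi\sigma_k(i)$ has lower exponent $\widetilde\lambda^-\ge\lambda^+$.
\end{itemize}
\end{lm}

\begin{lm}\label{lm:drift}
\begin{itemize}
\item[(a)] If $\lambda^+<0$, there are $m$ and $H$ such that
\[
\E_{\phi,i}V(X(\tau_m))\le V(\phi(0))-1\quad\text{whenever }i\in F,\ V(\phi(0))\ge H.
\]
\item[(b)] Under {\rm(T1)} or {\rm(T2)}, there are $m$, $H$, and a continuous unbounded function $U$ such that $0\le U\le V$, the process $U(X(t))$ is tame, and
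\[
\E_{\phi,i}U(X(\tau_m))\ge U(\phi(0))+1\quad\text{whenever }i\in F,\ U(\phi(0))\ge H.
\]
\end{itemize}
\end{lm}

We can now state the main results.

\begin{thm}\label{thm:pos}
Suppose Assumptions \ref{a:reg}--\ref{a:ret} hold and $\lambda^+<0$.
\begin{itemize}
\item[(a)] The process $Z$ is positive recurrent. Its invariant probability measure $\mu^*$ is unique, and $\|P(t,z,\cdot)-\mu^*\|_{TV}\to0$ for every $z$.
\item[(b)] If $\sup_{z\in\C\times F}\E_z\zeta^p<\infty$ for some $p>1$, then $\|P(t,z,\cdot)-\mu^*\|_{TV}=o(t^{1-p})$ for every $z$ with $\E_z\zeta^p<\infty$.
\item[(c)] If $\sup_{z\in\C\times F}\E_ze^{a\zeta}<\infty$ for some $a>0$, then for every $\theta>0$ there are $C,\gamma>0$ such that, for all $t\ge0$ and $(\phi,i)$,
\[
\|P(t,(\phi,i),\cdot)-\mu^*\|_{TV}\le Ce^{-\gamma t}(1+|\phi(0)|)^\theta\,\E_{\phi,i}e^{a\zeta}.
\]
\end{itemize}
\end{thm}

\begin{thm}\label{thm:neg}
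Suppose Assumptions \ref{a:reg}--\ref{a:ret} hold together with {\rm(T1)} or {\rm(T2)}. Then $Z$ has no invariant probability measure. If, in addition, $\sup_{z\in\C\times F}\E_z\zeta^p<\infty$ for some $p>1$, then $\PP_z\{|X(t)|\to\infty\}>0$ for every $z$.
\end{thm}

Given a linear system, let $\mathfrak S$ be the class of all systems that satisfy Assumptions \ref{a:reg}--\ref{a:ret} and have it as their linearization. Members of $\mathfrak S$ may use additional Brownian components, whose matrices $\sigma_k(i)$ are then zero.

\begin{thm}\label{thm:class}
For every linear system:
\begin{itemize}
\item[(a)] all members of $\mathfrak S$ are positive recurrent if and only if $\lambda^+<0$;
\item[(b)] some member of $\mathfrak S$ is positive recurrent if and only if $\lambda^-\le0$.
\end{itemize}
\end{thm}

\begin{rem}
By Remark \ref{rem:comp}, Theorem \ref{thm:pos} contains \cite[Theorem 3.1]{NY} and adds to it an exponential rate, uniform in the initial regime. The systems exhibited in the proof of Theorem \ref{thm:class} have constant rates $\hQ$, uniformly elliptic noise, and remainders independent of $i$. So Theorem \ref{thm:class} also holds within the narrower class of \cite{NY} whenever $\hQ$ meets the conditions of that paper.
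\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
We add a multiple of time to the Lyapunov function, a device used in \cite{AIM}. Take $m,H$ from Lemma \ref{lm:drift}(a), noting that $H$ may be increased. Choose $c>0$ with $c\,\E_z\tau_m\le1/2$ on $\C\times F$. For $k\ge1$ put
\[
T_k=\tau_{km},\qquad G_k=V(X(T_k))+cT_k,\qquad N=\min\{k\ge1:V(X(T_k))\le H\}.
\]
On $\{N>k\}$ we have $G_k\ge H$, and $D_k=G_{k+1}-G_k$ satisfies $\E[D_k|\F_{T_k}]\le-1/2$.

Let $\vartheta$ be the first positive integer time at which $Z\in\K_H$, so that $\vartheta\le T_N$. Let $f\ge0$ be continuous and increase to infinity. If $f(G_{k\wedge N})$ is a supermartingale, then $N<\infty$ a.s.\ because $G_k\ge ck$, and Fatou's lemma gives
\begin{equation}\label{e:f}
\E_zf(c\vartheta)\le\E_zf(G_1).
\end{equation}
We use three choices of $f$. In each case the moments of $G_1$ and $D_k$ are controlled by Lemma \ref{lm:tame}, applied to $V(X(t))+ct$.

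(a) The choice $f(s)=s$ gives $\E_z\vartheta\le C(V(\phi(0))+\E_z\zeta)$. This is finite everywhere and bounded on $\K_H$, so Lemma \ref{lm:MT}(a) applies.

(b) Here $\E[|D_k|^p|\F_{T_k}]\le C$. For $g\ge0$ and real $D$,
\[
|g+D|^p\le g^p+pg^{p-1}D+C_p\big(|D|^p+\1_{\{p>2\}}g^{p-2}D^2\big).
\]
Thus, on $\{N>k\}$ and for $H$ large enough,
\[
\E[G_{k+1}^p|\F_{T_k}]-G_k^p\le-\tfrac p2G_k^{p-1}+C\big(1+G_k^{(p-2)^+}\big)\le0 .
\]
By \eqref{e:f}, $\E_z\vartheta^p\le C(V(\phi(0))^p+\E_z\zeta^p)$. Apply Lemma \ref{lm:MT}(b).

(c) It suffices to treat small $\theta$. Some conditional exponential moment of $|D_k|$ is bounded, so on $\{N>k\}$ we have $\E[e^{\theta D_k}|\F_{T_k}]\le1-\theta/2+C\theta^2\le1$. By \eqref{e:f},
\[
\E_ze^{c\theta\vartheta}\le Ce^{\theta V(\phi(0))}\E_ze^{a\zeta}.
\]
Since $e^{V(x)}\le C(1+|x|)$, Lemma \ref{lm:MT}(c) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
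Take $U,m,H$ from Lemma \ref{lm:drift}(b). Put $T_0=0$, $T_k=\tau_{km}$, and $U_k=U(X(T_k))$.

Suppose $\mu$ is an invariant probability measure. The chain $Z(k)$ visits $\C\times F$ almost surely, so $\mu(\C\times F)>0$. The normalized restriction of $\mu$ to this set is invariant for the chain observed at its successive visits. Start from this restriction. The variables $\xi_k=(U_k-H)^+$, $k=0,1$, have the same law. Their difference is integrable by Lemma \ref{lm:tame}, and
\[
\E[\xi_1-\xi_0|\F_0]\ge\1_{\{U_0\ge H\}} .
\]
On the other hand, dominated convergence gives
\begin{equation}\label{e:zero}
\E(\xi_1-\xi_0)=\lim_{N\to\infty}\E(\xi_1\wedge N-\xi_0\wedge N)=0 .
\end{equation}
Hence $U_0<H$ a.s. This contradicts the full support of $\mu$, because $U$ is continuous and unbounded.

For the second assertion we may assume $p\le2$. Start in $\C\times F$ with $U_0>H+A$. The martingale differences $d_k=U_k-\E[U_k|\F_{T_{k-1}}]$ satisfy $\E|d_k|^p\le C$. Put $\beta_k=A+k/2$. Summation by parts gives
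\[
\Big|\sum_{l\le k}d_l\Big|\le2\beta_k\max_{j\le k}\Big|\sum_{l\le j}d_l/\beta_l\Big| .
\]
By the Burkholder--Davis--Gundy inequality,
\[
\PP\Big\{\Big|\sum_{l\le k}d_l\Big|\ge\beta_k\text{ for some }k\Big\}\le C\sum_{k\ge1}\beta_k^{-p}<1
\]
if $A$ is large. Off this event, induction gives $U_k\ge U_0+k-\beta_k\ge H+k/2$ for all $k$. The oscillations of $U(X)$ on $[T_k,T_{k+1}]$ have bounded $p$th moments, so they are $o(k)$ a.s.\ by the Borel--Cantelli lemma. Thus $V(X(t))\ge U(X(t))\to\infty$ with positive probability. The initial points just considered form a nonempty open set, so Lemma \ref{lm:small}(a) extends the conclusion to every $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
(a) Sufficiency is Theorem \ref{thm:pos}. For necessity, let $\tW$ be an independent $n$-dimensional Brownian motion. The system
\begin{equation}\label{e:aff}
dX=b(\ha)X\,dt+\sum_k\sigma_k(\ha)X\,dW_k+d\tW
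\end{equation}
belongs to $\mathfrak S$, with $F=\{1\}$. If $\ha(0)=1$ and $\htau_0=0$, then $X(\htau_k)=A_kX(\htau_{k-1})+B_k$ with i.i.d.\ pairs $(A_k,B_k)$, where
\[
A_1=\Phi(\htau_1),\qquad B_1=\Phi(\htau_1)\int_0^{\htau_1}\Phi(s)^{-1}d\tW(s).
\]
By Lemma \ref{lm:tame}, $\ln^+\|A_1\|$ and $\ln^+|B_1|$ are integrable. Given $(\ha,W)$, the vector $B_1$ is a nondegenerate Gaussian, so no proper affine subspace is almost surely preserved by the recursion. Under these conditions, Bougerol and Picard \cite[Theorem 2.5]{BP} prove that a nonanticipative stationary solution exists only if the top Lyapunov exponent of $(A_k)$ is negative. Here that exponent is $\lambda^+/\nu_1$. An invariant probability measure of \eqref{e:aff}, conditioned on regime $1$, provides such a solution. Therefore $\lambda^+<0$.

(b) Necessity is Theorem \ref{thm:neg} under (T1). Sufficiency is proved in Theorem \ref{thm:stab} below.
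\end{proof}

\section{Weak Stabilization}\label{sec:stab}
A linear feedback, as in \cite[Section 4]{NY}, changes the matrices $b(i)$, and Theorem \ref{thm:pos} can be applied to the closed loop. We consider feedback that is too small to change the linearization:
\begin{equation}\label{e:ctrl}
dX=\big[b(\ha)X+u(X)\big]dt+\sum_k\sigma_k(\ha)X\,dW_k+\big[1+g(X)\big]d\tW .
\end{equation}
Call $(u,g)$ a \emph{sublinear feedback} if $u:\R^n\to\R^n$ and $g:\R^n\to[0,\infty)$ are locally Lipschitz and $|u(x)|+g(x)=o(|x|)$ at infinity. Such a feedback does not observe the regime. The system \eqref{e:ctrl} belongs to $\mathfrak S$, with $F=\{1\}$ and $R_0=1$.

\begin{thm}\label{thm:stab}
For every linear system, a sublinear feedback making \eqref{e:ctrl} positive recurrent exists if and only if $\lambda^-\le0$. If $\lambda^+>0$, no such feedback satisfies $|u(x)|+g(x)=O(|x|^{1-\delta})$ at infinity with $\delta>0$.
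\end{thm}

In the construction, a weak noise moves the direction of $X$ until it comes close to an invariant subspace $L$ with $\lambda(L)\le0$. A drift that is strong only in a thin cone around $L$ then holds it there. Turning solutions into a slow direction by small perturbations recalls Millionshchikov's rotation method for linear differential equations. In contrast with stabilization by linear noise \cite{ACW}, the relative size of our perturbation must tend to zero. We therefore freeze this size first and then let it decrease slowly.

\begin{proof}
Both negative assertions follow from Theorem \ref{thm:neg}. Suppose $\lambda^-\le0$. Choose an invariant $L\ne\{0\}$ with $\lambda(L)\le0$, and let $\Pi$ be the orthogonal projection onto $L^\perp$. For $0<\eps\le1/2$ and a constant $\kappa$ fixed below, define
\[
u_\eps(x)=-\eps x-\kappa\,\frac{\eps|x|}{\eps|x|+|\Pi x|}\,\Pi x,\qquad u_\eps(0)=0 .
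\]
Then $|u_\eps(x)|\le(1+\kappa)\eps|x|$ and $|\partial_\eps u_\eps(x)|\le(1+\kappa)|x|$. Our feedback will be
\begin{equation}\label{e:fb}
u(x)=u_{\psi(V(x))}(x),\qquad g(x)=\psi(V(x))\,|\Pi x|,
\end{equation}
with a Lipschitz function $\psi:[0,\infty)\to(0,1/2]$. It is sublinear if $\psi(s)\to0$ as $s\to\infty$.

Consider first the frozen equation
\begin{equation}\label{e:frozen}
dY=\big[b(\ha)Y+u_\eps(Y)\big]dt+\sum_k\sigma_k(\ha)Y\,dW_k+\eps|\Pi Y|\,d\tW,
\end{equation}
with $Y(0)=v$, $|v|=1$, and $\ha(0)=1$. Its coefficients are positively homogeneous of degree one. They are globally Lipschitz, uniformly in the regime and for $\eps$ bounded away from zero. The solution never vanishes, and $\ln|Y|$ is tame uniformly in $\eps$. By Gronwall's inequality and Lemma \ref{lm:tame},
\[
\Gamma_m(\eps,v):=\E\ln|Y(\htau_m)|
\]
is continuous in $(\eps,v)$.

\medskip\noindent\emph{Step 1: the direction of $Y$ approaches $L$.}
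Let $w(x)=|\Pi x|^2/|x|^2$. We claim that $w(Y(t))\to0$ a.s.

If a vector $a$ satisfies $|a|\le C|x|$ and $|\Pi a|\le C|\Pi x|$, then the first two derivatives of $w$ at $x$ along $a$ are $O(w(x))$. By invariance of $L$, this applies to $b(i)x$ and $\sigma_k(i)x$. It also applies to $-\eps x$ and to the columns of $\eps|\Pi x|I$. Moreover, $\nabla w\cdot\Pi x=2w(1-w)$. Hence the generator $\LL_i$ of \eqref{e:frozen} in regime $i$ satisfies
\[
\LL_iw\le\big(C_0-\tfrac34\kappa\big)w\quad\text{on }\{w\le\eps^2\},
\]
where $C_0$ does not depend on $i$, $\eps$, or $\kappa$. Fix $\kappa=\frac43(C_0+1)$. Then $e^tw(Y(t))$, stopped on reaching $\eps^2$, is a supermartingale. If $w(v)\le\eps^2/2$, it never reaches that level with probability at least $1/2$, and in that case $w(Y(t))\to0$.

If $w(v)\ge\eps^2/2$, fix a unit vector $v_0\in L$ and join $v$ to $v_0+\frac\eps4\Pi v$ by a line segment. Along the segment $|\Pi x|\ge\eps^2/6$, so the noise is uniformly elliptic near it. At its end $w\le\eps^2/16$. By the support theorem \cite{SV}, with positive probability there is no switching on $[0,1]$ and $w(Y(1))<\eps^2/2$. This probability is lower semicontinuous in $v$, hence bounded below on the compact set under consideration.

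By homogeneity and the Markov property, $\PP\{w(Y(t))\to0\,|\,\F_{\htau_k}\}\ge c_\eps>0$ for all $k$. L\'evy's zero--one law proves the claim.

\medskip\noindent\emph{Step 2: negative drift for the frozen equation.}
For $v\in L$ we have $Y(t)=e^{-\eps t}\Phi(t)v$. Since $\E\htau_l=l/\nu_1$, Lemma \ref{lm:lin}(a), applied to the restriction to $L$, gives $l=l(\eps)$ with $\Gamma_l(\eps,\cdot)\le-1$ on the unit sphere of $L$. For an arbitrary unit vector $v$,
\[
\Gamma_{kl}(\eps,v)=\sum_{j=0}^{k-1}\E\,\Gamma_l\Big(\eps,\frac{Y(\htau_{jl})}{|Y(\htau_{jl})|}\Big).
\]
By Step 1, continuity, and Fatou's lemma, the summands have upper limit at most $-1$. So $\Gamma_{kl}(\eps,v)\to-\infty$. By compactness, for each $j\ge2$ there is $m_j$ such that
\begin{equation}\label{e:mj}
\min_{m\le m_j}\Gamma_m(\eps,v)\le-2\quad\text{for }\tfrac1{j+1}\le\eps\le\tfrac12,\ |v|=1 .
\end{equation}

\medskip\noindent\emph{Step 3: comparison with the frozen equation.}
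Let $X$ solve \eqref{e:ctrl} with the feedback \eqref{e:fb}, starting from $x$ in regime $1$. Put $s=V(x)$ and $\Delta_m=V(X(\htau_m))-s$. The process $V(X)$ is tame with a constant independent of $\psi$. We claim that for each $j\ge2$ there is $A_j$, independent of $\psi$ and $x$, such that the conditions
\begin{equation}\label{e:slow}
s\ge A_j,\qquad\psi(s)\ge\tfrac1{j+1},\qquad|\psi-\psi(s)|\le1/A_j\ \text{ on }[s-A_j,s+A_j]
\end{equation}
imply $\min_{m\le m_j}\E\Delta_m\le-1$.

Assume \eqref{e:slow} with a large number $A$ in place of $A_j$. Let $Y$ solve \eqref{e:frozen} with $\eps=\psi(s)$ and $v=x/|x|$. As long as $|V(X)-s|\le A$, the process $X/|x|$ solves \eqref{e:frozen} with additional drift and diffusion terms bounded by $CA^{-1}|X|/|x|+Ce^{-A}$. This restriction fails before a fixed time $T\geq1$ with probability at most $CT/A$. By Gronwall's inequality,
\[
\sup_{t\le T}\big|X(t)/|x|-Y(t)\big|\to0\quad\text{in probability as }A\to\infty,
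\]
uniformly in $\psi$ and $x$. Since $\ln|Y|$ is tame, $\Delta_m-\ln|Y(\htau_m)|\to0$ in probability for each $m\le m_j$, again uniformly. By Lemma \ref{lm:tame} the convergence holds in $L^1$. The claim now follows from \eqref{e:mj}. We may take $1\le A_2\le A_3\le\cdots$.

\medskip\noindent\emph{Step 4: choice of $\psi$.}
The bounds $m_j$ may grow with $j$, so we need a superlinear function of $V$. Choose $a_k\ge2^k$ with $\E_1[\zeta\min(1,\zeta/a_k)]\le2^{-k}$, and define
\[
f(0)=0,\qquad f'(s)=\sum_{k\ge1}\min(1,s/a_k).
\]
Then $f'$ is concave, vanishes at $0$, and increases to infinity. Also $f(s)\le s^2/2$ and $\E_1f(\zeta)\le1$. Since $\PP_1\{\ha(1)=i\}>0$, it follows that $\E_if(\zeta)<\infty$ for every $i$. Convexity of $f$ and subadditivity of $f'$ give, for $s,s'\ge0$,
\begin{equation}\label{e:fineq}
f(s+s')\le2f(s)+2f(s'),\qquad f(s')\le f(s)+f'(s)(s'-s)+f(|s'-s|).
\end{equation}
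We have $|\Delta_m|\le C\htau_m+|M(\htau_m)|$, where $M$ is a martingale with $\E M(\htau_m)^2\le C\E\htau_m$. So there are constants $C_j$, independent of $\psi$ and $x$, with
\[
\E f(|\Delta_m|)+\E\htau_m\le C_j\quad\text{for }m\le m_j .
\]

Choose $0=s_1<s_2<\cdots$ such that $s_j-s_{j-1}\ge A_j^2$ and $f'(s_j)\ge C_j$ for $j\ge2$. Let $\psi=1/2$ on $[0,s_2]$ and $\psi(s_j)=1/j$ for $j\ge2$, with linear interpolation. Then $\psi\to0$, and $|\psi'|\le A_j^{-2}$ on $[s_{j-1},\infty)$. Consequently \eqref{e:slow} holds whenever $s=V(x)\in[s_j,s_{j+1})$ and $j\ge2$. For such $x$, let $m(x)\le m_j$ be the least $m$ with $\E\Delta_m\le-1$. By \eqref{e:fineq},
\begin{equation}\label{e:sd}
\E\big[f(V(X(\htau_{m(x)})))+\htau_{m(x)}\big]\le f(s)-f'(s)+C_j\le f(V(x)).
\end{equation}

This is a state-dependent drift condition in the spirit of \cite{MT94}. From an arbitrary initial point, let $T_1=\zeta$. As long as $V(X(T_k))>s_2$, let $T_{k+1}$ be the $m(X(T_k))$th integer time after $T_k$ at which $\ha=1$. Let $N$ be the first $k$ with $V(X(T_k))\le s_2$. By \eqref{e:sd}, $f(V(X(T_{k\wedge N})))+T_{k\wedge N}$ is a nonnegative supermartingale. Therefore $N<\infty$ a.s.\ and
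\[
\E_{\phi,i}T_N\le\E_{\phi,i}\big[f(V(X(\zeta)))+\zeta\big]\le2f(V(\phi(0)))+C\,\E_i[f(\zeta)+\zeta].
\]
The right side is finite everywhere and bounded on $\K_{s_2}$. Lemma \ref{lm:MT}(a) shows that \eqref{e:ctrl} is positive recurrent.
\end{proof}

\section{Examples}\label{sec:ex}
Rates that are not listed below are zero.

\begin{exm}[Unstable regimes driven by a queue]
In $\R^2$ let $dX=b(\alpha)X\,dt+dW$, where $b(i)=\diag(1,-2)$ for odd $i$ and $b(i)=\diag(-2,1)$ for even $i$. Take
\[
q_{i,i+1}(\phi)=2+\frac1{2+\|\phi\|},\qquad q_{i+1,i}(\phi)=3,\qquad i\ge1 .
\]
The left side of \eqref{e:NY} equals $1$, and it is at least $1$ in any linear coordinates. The strong ergodicity condition of \cite{NY} also fails, since the mean time to reach $k_0$ from $i$ is at least $(i-k_0)/3$.

Here $\nu_i=\frac13(\frac23)^{i-1}$, so the odd regimes have mass $3/5$. Example \ref{ex:diag} gives $\lambda^+=-1/5$. For $\eta_i=1.1^i$ we have $\sum_jq_{ij}(\phi)\eta_j\le-0.02\eta_i+1$. Hence $\E_{\phi,i}\eta_{\alpha(1)}\le e^{-0.02}\eta_i+1$, which is at most $0.99\eta_i$ outside a finite set $F$. It follows that $\E_{\phi,i}e^{a\zeta}\le C\eta_i$ for some $a>0$. By Theorem \ref{thm:pos}(c), the process is exponentially ergodic.
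\end{exm}

\begin{exm}[Bounded mean return times do not suffice]
In $\R$ let $dX=b(\alpha)X\,dt+\sqrt2\,dW$, where $b(1)=-1$ and $b(i)=1$ for $i\ge2$. For $k\ge1$ take
\[
q_{k+1,k}(\phi)=1,\qquad q_{1,k+1}(\phi)=2^{-k-2}+\frac2k\Big(1-\big|1+|\phi(0)|-k\big|\Big)^+ .
\]
The rates are uniformly bounded. Assumptions \ref{a:reg}--\ref{a:lin} hold, uniformly in $i$, with $\widehat q_{1,k+1}=2^{-k-2}$. Since $\sum_kk2^{-k-2}=1/2$, we have $\nu_1=2/3$. Both $\lambda^+$ and the left side of \eqref{e:NY} equal $-1/3$.

For $\eta_i=i-1$, the sum $\sum_jq_{ij}(\phi)\eta_j$ equals $-1$ if $i\ge2$ and $5/2$ if $i=1$. So every hypothesis of \cite[Theorem 3.1]{NY} holds except the boundedness of $\eta$. From $i\ge8$, regime $1$ is reached by time $1$ with probability at most $1/7$, whence $\E_{\phi,i}\eta_{\alpha(1)}\le\eta_i-1/2$. For $F=\{1,\dots,7\}$ this gives $\E_{\phi,i}\zeta\le2\eta_i+6$.

Nevertheless, there is no invariant probability measure. Let $G(x,i)=\frac12\ln(1+x^2)+\frac12\eta_i$ and $y=1/(1+x^2)$. The full generator satisfies
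\[
\LL G(x,1)=2y^2+\tfrac14,\qquad\LL G(x,i)=2\big(y-\tfrac12\big)^2\quad(i\ge2).
\]
Under an invariant law $\mu$, the increment of $G$ over $[0,1]$ would be integrable with mean $\int\LL G\,d\mu$. This mean is positive by Lemma \ref{lm:small}(a) and zero by \eqref{e:zero}. Thus uniform integrability in Assumption \ref{a:ret} cannot be weakened to boundedness in $L^1$.
\end{exm}

\begin{exm}[A saddle]
Take one regime, $\sigma_k=0$, and $b=\diag(-1,\beta)$ with any $\beta>0$. Then $\lambda^-=-1$ and $\lambda^+=\beta$. By Theorem \ref{thm:neg}, every elliptic, locally Lipschitz perturbation of $\dot x=bx$ of size $O(|x|^{1-\delta})$ escapes to infinity with positive probability. By Theorem \ref{thm:stab}, some uniformly elliptic perturbation of size $o(|x|)$ is positive recurrent. Both statements remain true for $b=\diag(0,\beta)$.
\end{exm}

\section{Final Remarks}\label{sec:rem}
Under Assumptions \ref{a:reg}--\ref{a:ret}, the linearization guarantees positive recurrence exactly when $\lambda^+<0$ and excludes it exactly when $\lambda^->0$. In between, the answer for an individual system depends on more than its linearization. We have settled the case of $\lambda^+>0$ with remainders that are uniformly $O(|x|^{1-\delta})$, but we have not classified individual systems with $\lambda^+=0$. The function $\psi$ in \eqref{e:fb} comes from a compactness argument. It would be useful to know, for a given linear system, how fast it can decay.

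\appendix
\section{Appendix}
\subsection{Preliminary Results}
\begin{lm}\label{lm:tame}
Let $\xi$ be tame, let $\tau,\tau'\ge1$ be integrable stopping times, and put $\xi^*_\tau=\sup_{t\le\tau}|\xi(t)-\xi(0)|$. For $p\ge1$ and $0<\theta\le1$,
\[
\E(\xi^*_\tau)^p\le C_p\E\tau^p,\qquad
\E e^{\theta|\xi(\tau)-\xi(0)|}\le2\big(\E e^{C\theta\tau}\big)^{1/2},\qquad
\big|\E[\xi(\tau)-\xi(\tau')]\big|\le C\E|\tau-\tau'| .
\]
For a family of such processes with a common bound, uniform integrability of the times $\tau$ implies that of the variables $\xi^*_\tau$.
\end{lm}

\begin{proof}
The martingale part $M$ of $\xi$ has $\langle M\rangle_t\le Ct$, and $\xi^*_\tau\le C\tau+M^*_\tau$. The Burkholder--Davis--Gundy inequality gives the first estimate. It also gives $\E(M^*_\tau)^2\le C\E\tau$, which proves the last assertion. The second estimate follows from the Cauchy--Schwarz inequality and the supermartingales $\exp(\pm2\theta M-2\theta^2\langle M\rangle)$. The third follows from $\E M(\tau)=\E M(\tau')=0$.
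\end{proof}

For fixed $m$, the Markov property transfers uniform integrability and the moment bounds on $\zeta$ to $\tau_m$. We use this whenever the lemma is applied with $\tau=\tau_m$.

\begin{lm}\label{lm:MT}
Suppose Assumptions \ref{a:reg} and \ref{a:irr} hold. Let $\vartheta$ be the first positive integer time at which $Z\in\K_H$. Suppose $\E_z\vartheta$ is finite for every $z$ and bounded on $\K_H$.
\begin{itemize}
\item[(a)] The conclusions of Theorem \ref{thm:pos}(a) hold.
\item[(b)] If $p>1$ and $\E_z\vartheta^p$ is bounded on $\K_H$, then $\|P(t,z,\cdot)-\mu^*\|_{TV}=o(t^{1-p})$ whenever $\E_z\vartheta^p<\infty$.
\item[(c)] If $c>0$ and $\E_ze^{c\vartheta}$ is bounded on $\K_H$, then $\|P(t,z,\cdot)-\mu^*\|_{TV}\le Ce^{-\gamma t}\E_ze^{c\vartheta}$ for some $C,\gamma>0$.
\end{itemize}
\end{lm}

\begin{proof}
The set $\K_H$ is reached from every point. By Lemma \ref{lm:small}(b), the chain $Z(k)$ is therefore irreducible and aperiodic, and $\K_H$ is small.

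For such a chain, the hypothesis on $\E_z\vartheta$ implies positive Harris recurrence, convergence in total variation from every point to the unique invariant law $\mu^*$, and finite mean hitting times of all sets of positive $\mu^*$-measure \cite[Chapters 11 and 13]{MT}. At integer times, (b) is the theorem of Tuominen and Tweedie \cite{TT} with rate function $(k+1)^{p-1}$. For (c), let $\mathcal V=1$ on $\K_H$ and $\mathcal V(z)=\E_ze^{c\vartheta}$ elsewhere. Then $\E_z\mathcal V(Z(1))\le e^{-c}\mathcal V(z)+C\1_{\K_H}(z)$, and \cite[Theorem 15.0.1]{MT} gives the bound $Ce^{-\gamma k}\mathcal V(z)$ at integer times $k$.

For each real $t\geq0$, the law of $Z(t)$ under $\mu^*$ is invariant for the chain, so it equals $\mu^*$. Hence $\|P(t,z,\cdot)-\mu^*\|_{TV}$ is nonincreasing in $t$, and the estimates extend to real times. Finally, nonempty open sets have positive $\mu^*$-measure by Lemma \ref{lm:small}(a).
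\end{proof}

\subsection{Proofs of Lemmas}
\begin{proof}[Proof of Lemma \ref{lm:small}]
(a) For a deterministic regime path $\iota$ with values $i=i_0,i_1,\dots,i_k$ and jump times $t_1<\dots<t_k$, let $Y$ solve \eqref{e:sde} with $\alpha$ replaced by $\iota$ and $Y_0=\phi$. By construction, $P(t,(\phi,i),O)$ equals
\[
\sum_{k\ge0}\sum_{i_1,\dots,i_k}\int_{0<t_1<\dots<t_k<t}\E\Big[\1_O(Y_t,i_k)\prod_{l=1}^kq_{i_{l-1}i_l}(Y_{t_l})\,e^{-\int_0^tq_{\iota(s)}(Y_s)ds}\Big]dt_1\cdots dt_k,
\]
where consecutive regimes are distinct. Replacing $q_{\iota(s)}(Y_s)$ by $\bar q_{\iota(s)}$ gives a lower bound that is positive whenever $P(t,z,O)$ is. For open $O$, this lower bound is lower semicontinuous in $z$ by Fatou's lemma, because $Y$ depends continuously in probability on $\phi$. Thus $P(t,z,O)>0$ implies a positive lower bound near $z$.

Write $z\rightsquigarrow z'$ if each neighborhood $O$ of $z'$ has $P(t,z,O)>0$ for some $t$. By the preceding paragraph and the Chapman--Kolmogorov equation, this relation is transitive. It contains the moves of the first type in Assumption \ref{a:irr}, by the term $k=1$ with $t$ small. It contains those of the second type, by the term $k=0$ with $t>r$ and the support theorem for elliptic diffusions \cite{SV}. So it holds for all pairs of points. Full support of an invariant measure follows by taking $z$ in its support.

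(b) Let $Y^i$ be the diffusion with the regime frozen at $i$. In the ball of radius $2$, the generator of $Y^{i^*}$ can be written in divergence form with uniformly elliptic principal part and bounded drift. Aronson's interior lower bound for its Dirichlet heat kernel \cite{Ar} gives
\[
\PP_x\{Y^{i^*}(s)\in dy\}\ge c_s\1_{\{|y|<1\}}dy,\qquad|x|<1,\ s>0,
\]
with $c_s>0$. Let $\mathfrak m$ be the law of $(Y^{i^*}_r,i^*)$ when $Y^{i^*}(0)$ is uniform on the unit ball. Put $O=\{|\phi(0)|<1\}\times\{i^*\}$. The term $k=0$ above shows that $P(s,z,\cdot)\ge c'_s\mathfrak m$ for $z\in O$ and $s>r$, with $c_s'>0$.

The law of $Y^i_r$ depends only on $\phi(0)$, and continuously so. By tightness and the term $k=0$, there is a compact set $\K'$ with $\inf_{z\in\K_H}P(r,z,\K')>0$. By (a), $\K'$ is covered by finitely many open sets, on the $l$th of which $P(t_l,\cdot,O)$ has a positive lower bound. Composing the three steps proves (b) for every $t>2r+\max_lt_l$.
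\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:lin}]
These facts are versions of results in \cite{FK,He}. We include a proof for countably many regimes.

(a) We have $\htau_m/m\to1/\nu(F)$ a.s. The convergence also holds in $L^1$, because the increments of $\htau_m$ are uniformly integrable. By the third estimate of Lemma \ref{lm:tame}, we may replace $\htau_m$ by the deterministic time $T=m/\nu(F)$. The upper bound then follows from \eqref{e:king}.

For the lower bound, suppose $T_l^{-1}\E_i\ln|\Phi(T_l)v_l|\to\beta$, where $T_l\to\infty$ and $|v_l|=1$. We must show that $\beta\ge\lambda^-$. The process $(\Theta,\ha)$ in \eqref{e:kh} is Feller. Its mean occupation measures on $[0,T_l]$, started from $(v_l,i)$, are tight because $\PP_i\{\ha(t)\in\cdot\}\le\nu/\nu_i$. A limit point is an invariant measure under which the bounded continuous function $h$ has mean $\beta$. Under some ergodic component, $h$ has mean at most $\beta$. By Birkhoff's theorem and \eqref{e:kh}, at least one of the subspaces
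\[
L_j=\Big\{x:\limsup_{t\to\infty}t^{-1}\ln|\Phi(t)x|\le\beta\quad\PP_j\text{-a.s.}\Big\}
\]
is nonzero.

The Markov property gives $\Phi(t)L_j\subset L_{\ha(t)}$ for all rational $t$, $\PP_j$-a.s. Since $\Phi(t)$ is invertible and $\ha$ is irreducible, all the $L_j$ have the same dimension, and the inclusions are equalities. The map $t\mapsto\Phi(t)L_j$ is continuous, so $L_{\ha(t)}$ does not change at a jump of $\ha$. Hence all the $L_j$ equal a single subspace $L\ne\{0\}$.

For $x\in L$, the component of $\Phi(t)x$ orthogonal to $L$ vanishes identically. So do its drift and diffusion coefficients. Letting $t\downarrow0$ under $\PP_j$ shows that $b(j)x$ and $\sigma_k(j)x$ lie in $L$. Thus $L$ is invariant and $\lambda^-\le\lambda(L)\le\beta$.

(b) Let $L$ be maximal among the invariant subspaces with $\lambda(L)<\lambda^+$; it may be $\{0\}$. Then $\Pi\Phi=\Pi\Phi\Pi$, and $\Pi\Phi|_{L^\perp}$ is the fundamental matrix of the projected system. Let $L'\subset L^\perp$ be a nonzero invariant subspace of that system, with exponent $\widetilde\lambda(L')$. Then $L\oplus L'$ is invariant for the original system, and $\lambda(L\oplus L')=\lambda^+$ by maximality.

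On $L\oplus L'$ the matrix $\Phi$ is block triangular. Conjugation by $\diag(\eps I,I)$ multiplies the off-diagonal block by $\eps$ and leaves the exponent unchanged. Use the infimum in \eqref{e:king} for the conjugated matrix and let $\eps\to0$. This gives, for every $t>0$,
\[
\lambda^+\le\frac1t\E_\nu\ln\max\big\{\|\Phi(t)|_L\|,\|\Pi\Phi(t)|_{L'}\|\big\}.
\]
As $t\to\infty$, the right side tends to $\lambda(L)\vee\widetilde\lambda(L')$. Hence $\widetilde\lambda(L')\ge\lambda^+$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:drift}]
In (a) and under (T1), put $\Pi=I$ and $\delta=1$. Under (T2), take $\delta$ from that condition and $\Pi$ from Lemma \ref{lm:lin}(b). Define
\[
U(x)=V\big(|x|^{\delta-1}\Pi x\big),\qquad U(0)=0 .
\]
This function is smooth and unbounded, and $0\le U\le V$. In the first two cases $U=V$.

Under (T2), $U$ is a function of $\ln|\Pi x|-(1-\delta)\ln|x|$ with bounded first and second derivatives. These derivatives vanish unless $|\Pi x|\ge R_0|x|^{1-\delta}$, which forces $|x|\ge R_0$. In that region, if $a$ is the drift or a column of the diffusion coefficient, then $|a|\le C|x|$ and $|\Pi a|\le C|\Pi x|$, by (T2) and the invariance of $\ker\Pi$. It\^o's formula shows that $U(X)$ is tame.

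For $\Pi x\ne0$ put
\[
J_m(x)=\ln\frac{|\Pi\Phi(\htau_m)x|}{|\Pi x|}-(1-\delta)\ln\frac{|\Phi(\htau_m)x|}{|x|}.
\]
By Lemma \ref{lm:lin}, as $m\to\infty$, uniformly in $x$ and $i\in F$,
\begin{equation}\label{e:J}
\E_iJ_m(x)\to-\infty\ \text{ in (a)},\qquad\E_iJ_m(x)\to+\infty\ \text{ in (b)}.
\end{equation}
Indeed, under (T2) the expectation is at least $(\delta\lambda^+-o(1))m/\nu(F)$.

\medskip\noindent\emph{Step 1: large initial segments.}
Fix $m$ and $i\in F$. Let $\phi_l$ satisfy $\min_sU(\phi_l(s))\to\infty$, and put $x_l=\phi_l(0)$. We show that
\begin{equation}\label{e:approx}
\E_{\phi_l,i}U(X(\tau_m))-U(x_l)-\E_iJ_m(x_l)\to0 .
\end{equation}
Fix $T\geq1$, $N>1$, and a finite set $S\ni i$. Start $\ha$ at $i$. Let $\varsigma$ be the first time at which $\alpha\ne\ha$, or $\ha\notin S$, or $|X|/|x_l|\notin(1/N,N)$. Before $\varsigma$ we have $X_t\in\D_{R_l}$, where $R_l=\min_s|\phi_l(s)|/N\to\infty$. While both switching processes are in regime $j$, they separate at rate at most $\chi_j(R_l)$. Together with tameness of $V(X)$, this gives for large $l$
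\begin{equation}\label{e:sep}
\PP\{\varsigma\le T\}\le T\max_{j\in S}\chi_j(R_l)+\PP_i\{\ha\text{ leaves }S\text{ by time }T\}+\frac{CT}{\ln N}.
\end{equation}

Before $\varsigma$, the difference $X-\Phi x_l$ solves the linear equation with forcing terms bounded by
\[
e_l=\max_{j\in S}\ \sup_{|x_l|/N\le|x|\le N|x_l|}\mathcal R(x,j)=o(|\Pi x_l|).
\]
When $\Pi=I$, the last relation is Assumption \ref{a:lin}. Under (T2) it holds because $U(x_l)\to\infty$. Gronwall's inequality yields
\[
\E\sup_{t\le T\wedge\varsigma}|X(t)-\Phi(t)x_l|^2\le C_Te_l^2 .
\]

Let $l\to\infty$ and then enlarge $N$ and $S$ in \eqref{e:sep}. We find that $\alpha=\ha$ on $[0,T]$ with probability tending to one, and that $\sup_{t\le T}|X(t)-\Phi(t)x_l|/|\Pi x_l|\to0$ in probability. As $T$ is arbitrary, $\tau_m=\htau_m$ with probability tending to one. The random maps $\Phi(\htau_m)$ and $\Pi\Phi(\htau_m)|_{\Pi\R^n}$ are invertible and do not depend on $l$. Since $V=\ln|\cdot|$ outside a ball, it follows that
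\[
U(X(\tau_m))-U(x_l)-J_m(x_l)\to0\quad\text{in probability}.
\]
These variables are uniformly integrable by Assumption \ref{a:ret} and Lemma \ref{lm:tame}. This proves \eqref{e:approx}.

\medskip\noindent\emph{Step 2: arbitrary past.}
Let $m_0=\lceil r\rceil$, so that $\tau_{m_0}\ge r$. By Lemma \ref{lm:tame}, there is $c_0$ such that
\[
\E_{\phi,i}\sup_{t\le\tau_{m_0}}|U(X(t))-U(\phi(0))|\le c_0\quad\text{on }\C\times F.
\]
The function $D_m(\phi,i)=\E_{\phi,i}U(X(\tau_m))-U(\phi(0))$ is bounded on $\C\times F$ for each $m$. By \eqref{e:J} and \eqref{e:approx}, we can choose $m$ and $H_1$ such that $\min_sU(\phi(s))\ge H_1$ implies $D_m\le-c_0-2$ in (a), and $D_m\ge c_0+2$ in (b).

If $U(\phi(0))>H_1$, the segment $X_{\tau_{m_0}}$ fails the condition on the minimum with probability at most $c_0/(U(\phi(0))-H_1)$. By the Markov property,
\[
D_{m_0+m}(z)=D_{m_0}(z)+\E_zD_m(Z(\tau_{m_0})),\qquad|D_{m_0}|\le c_0 .
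\]
Both assertions follow, with $m_0+m$ in place of $m$ and $H$ sufficiently large.
\end{proof}

\end{document}
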